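# Lifted hypermetric facets of the $K$-partitioning polyhedron with representative variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ales, Knippel and Pauchet characterized the 2-partition and general clique inequalities that define facets of the $K$-partitioning polyhedron with representative variables. Their conditions restrict both the sizes of the vertex sets and the order of their vertices. We place both families in one weighted family and compute its lifting to the representative variables in closed form. We prove that the lifted inequalities define facets without the order conditions and without the upper bounds in terms of $K$ alone. For unit weights, a larger set of at least three vertices and $4\le K\le n-5$, we determine exactly which lifted inequalities are facet-defining.

## 1. Introduction

In the $K$-partitioning problem, the vertices $1,\dots,n$ of an edge-weighted complete graph are split into exactly $K$ clusters, so that the weight inside the clusters is minimum. The edge variables of Grötschel and Wakabayashi [7] do not count the clusters. Ales, Knippel and Pauchet [1] therefore added *representative variables*, which mark the lowest vertex of each cluster, and studied the resulting polyhedron $P_{n,K}$.

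Their central result [1, Theorem 6.4] concerns the 2-partition inequality of two disjoint nonempty sets $S$ and $T$ with $|S|\le|T|$. For $3\le K\le n-2$, it is facet-defining if and only if:

- $1\le |T|-|S|\le K-1$;
- $|S|\le n-K-2$;
- $\max S<\max T$;
- $\{1,2,3\}\not\subseteq S\cup T$ when $|S|=1$.

They also showed that the general clique inequality of Chopra and Rao [4] on a set $T$ is facet-defining if and only if $K<|T|<2K$, $n\in T$ and $\{1,2,3\}\not\subseteq T$ [1, Theorem 7.1]. They repaired a failing order condition only for the triangle inequalities [1, Theorem 8.1]. Ales and Knippel [2, 3] later gave an extended formulation, a further family of facets and branch-and-cut algorithms. To our knowledge, the theorems above remain the best results on these two families for $P_{n,K}$.

In the space of edge variables, both families are special cases of the hypermetric inequalities of Chopra and Rao [5]. Related weighted inequalities were studied by Deza, Grötschel and Laurent [6] and by Oosten, Rutten and Spieksma [9]. These works have no representative variables, so the vertex order plays no role in them.

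We lift the hypermetric inequalities whose vertex weights are integers at most $1$. Theorem 4.1 shows that the lifted inequalities define facets, and it extends the facets of [1] in three ways:

- the conditions $\max S<\max T$ and $n\in T$ disappear;
- $|T|-|S|$ may be any positive integer not divisible by $K$;
- the vertices of $S$ may carry negative integer weights other than $-1$.

Theorem 5.1 gives a necessary and sufficient condition for unit weights. It yields further facets when $K$ divides $|T|-|S|$, and when $|S|>n-K-2$.

For example, write $x(A)$ and $x(A,B)$ for the sums of the edge variables inside $A$ and between $A$ and $B$. Then
$$x(\{4,\dots,10\})\ge 5+x_{10}+4x_{11}$$
defines a facet of $P_{11,3}$. With $T=\{1,2,3\}$ and $S=\{4,5,6\}$,
$$x(S,T)-x(S)-x(T)+x_4+x_5+x_6\le 3$$
defines a facet of $P_{n,K}$ for all $4\le K\le n-5$, although $|S|=|T|$.

Section 2 recalls the polyhedron. Section 3 defines the lifted inequalities and proves their validity. Section 4 contains the weighted facet theorem, and Section 5 the classification for unit weights.

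## 2. The polyhedron $P_{n,K}$

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$. Throughout, $3\le K\le n-2$. A $K$-partition $\pi$ divides $V$ into $K$ nonempty clusters, and the *representative* of a cluster is its lowest vertex. The vector $x^\pi\in\{0,1\}^{E\cup V}$ has $x^\pi_{u,v}=1$ exactly when $u$ and $v$ share a cluster, and $x^\pi_v=1$ exactly when $v$ is a representative. The convex hull $P_{n,K}$ of these vectors satisfies
$$x_1=1,\qquad x_2+x_{1,2}=1,\qquad \sum_{v\in V}x_v=K.\tag{1}$$
In [1] these equations are used to eliminate $x_1,x_2,x_3$. We keep the three variables.

**Theorem 2.1** ([1, Theorem 3.5]). *For $3\le K\le n-2$, the dimension of $P_{n,K}$ is $|E|+n-3$.*

Call a linear form $\alpha^Tx$ *trivial* if it is a combination of the left-hand sides of (1). A trivial form has coefficient zero on every edge other than $12$, and equal coefficients on $x_3,\dots,x_n$. Consider a nonempty face defined by an inequality with nontrivial linear part. By Theorem 2.1, it is a facet if and only if every form constant on it is a multiple of that linear part plus a trivial form.

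We write $A+v$ and $A-v$ for $A\cup\{v\}$ and $A\setminus\{v\}$. For a form $\alpha$ and disjoint nonempty sets $A,B$, let
$$\Delta(A,B)=\alpha(A,B)-\alpha_{\max(\min A,\,\min B)}.$$
As in [1], we obtain relations on $\alpha$ by comparing partitions that differ in two clusters.

**Lemma 2.2.** *Let $X,A,B$ be three clusters of a $(K+1)$-partition. If merging $X$ with $A$ and merging $X$ with $B$ give the same value of $\alpha^Tx$, then $\Delta(X,A)=\Delta(X,B)$.*

*Proof.* A merge activates the edges between the two clusters and removes the higher representative. It therefore changes $\alpha^Tx$ by $\Delta$. ∎

**Lemma 2.3.** *A permutation of the vertices $1,2,3$ induces an affine automorphism of $P_{n,K}$ which permutes the edge variables accordingly and fixes $x_4,\dots,x_n$.*

*Proof.* The permutation does not change which vertices $v\ge4$ are representatives. By (1), $x_1,x_2,x_3$ are affine functions of the other variables. ∎

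## 3. Lifted hypermetric inequalities

### 3.1. Definition and validity

Fix integer *weights* $b_v\le1$ for $v\in V$. Write $b(A)=\sum_{v\in A}b_v$, and assume $b(V)\ge0$. Set
$$T=\{v:b_v=1\},\quad U=\{v:b_v=0\},\quad S=\{v:b_v<0\},\quad W=-b(S),$$
and write $b(V)=qK+r$ with $0\le r\le K-1$. A partition of a set is *balanced* if the weights of its clusters differ by at most one.

With $\binom y2=y(y-1)/2$ for every integer $y$, define
$$\Phi(x)=\sum_{uv\in E}b_ub_v\,x_{u,v}+\sum_{v\in V}\binom{b_v}{2}-K\binom q2-qr.$$
Expanding the binomial coefficients gives
$$\Phi(x^\pi)=\sum_{C\in\pi}\binom{b(C)-q}{2}.\tag{2}$$
Hence $\Phi\ge0$ is valid, and it is tight exactly on the balanced $K$-partitions. This is the hypermetric inequality [5]. We denote its face by $F_0$.

Let $T_{>v}$ and $T_{<v}$ be the sets of vertices of $T$ above and below $v$. A cluster with representative $v$ has weight at most $b_v+|T_{>v}|$. We put
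$$d_v=\max\bigl(0,\ q-b_v-|T_{>v}|\bigr),\qquad N=\{v:d_v>0\},$$
and call the vertices of $N$ *deficient*. For integers $j,d\ge0$, let
$$H(j)=\sum_{i=0}^{j-1}\Bigl\lfloor\frac{i}{K-1}\Bigr\rfloor,\qquad \mu(d)=\binom{d+1}{2}+H(r+d).$$
The function $\mu$ is strictly increasing, and $\mu(0)=H(r)=0$. The *lifted hypermetric inequality* is
$$\Psi(x):=\Phi(x)-\sum_{v\in N}\mu(d_v)\,x_v\ \ge\ 0.\tag{3}$$

**Lemma 3.1.** *Inequality (3) is valid for $P_{n,K}$.*

*Proof.* For a cluster $C$ of a $K$-partition $\pi$, let $\delta(C)=\max(0,q-b(C))$, and call $C$ *short* if $\delta(C)>0$. We have $\delta(C)\ge d_{\min C}$. Let $D=\sum_C\delta(C)$. If $D=0$, no representative is deficient, and (3) follows from (2).

Suppose $D>0$. At most $K-1$ clusters are not short, and their values $b(C)-q$ sum to $r+D$. The minimum of $\sum_{i=1}^{K-1}\binom{y_i}2$ over nonnegative integers with sum $j$ is $H(j)$. It is attained exactly when the $y_i$ differ by at most one.

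The function $d\mapsto H(r+d)$ is convex and vanishes at $0$, so it is superadditive. Thus
$$\Phi(x^\pi)\ \ge\ \sum_C\binom{\delta(C)+1}{2}+H(r+D)\ \ge\ \sum_C\mu(\delta(C))\ \ge\ \sum_C\mu(d_{\min C}).\tag{4}$$
∎

The use of superadditivity to lift several variables at once is due to Wolsey [10]; see also [8].

### 3.2. Atoms and roots

A *unit atom* is a set $\{t\}$ with $t\in T$. A *null atom of $y$*, where $y\notin T$, consists of $y$ and $-b_y$ vertices of $T$. These atoms have weights $1$ and $0$ respectively. Let
$$\nu(R)=b(R)+|R\setminus T|.$$
This function is additive, it equals $1$ on atoms, and $\nu(V)=n-W$. The next lemma extends the completion argument of [1, Section 6].

**Lemma 3.2.** *Let $R\subseteq V$ with $b(R)\ge0$.*

(a) *Any family of disjoint atoms in $R$, at most $b(R)$ of them unit, extends to a partition of $R$ into $b(R)$ unit atoms and $|R\setminus T|$ null atoms.*

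(b) *If $1\le k\le\nu(R)$, then $R$ has a balanced $k$-partition into unions of atoms. If $k\le b(R)$, any $k$ given vertices of $R\cap T$ can be placed in different clusters.*

*Proof.* The uncovered part of $R$ has nonnegative weight. It therefore has enough vertices of $T$ to complete all the remaining null atoms, which proves (a). For (b), distribute the atoms cyclically among $k$ clusters, unit atoms first and beginning with the given vertices. ∎

**Lemma 3.3.** *Let $R\subseteq V$ and $0\le k<b(R)$, with $k\ge1$ or $R\cap S\ne\emptyset$. Let $\lambda\in\mathbb R^R$. If $\sum_{v\in A}\lambda_v$ is the same for all $A\subseteq R$ of weight $k$, then $\lambda$ is a multiple of $b$ on $R$.*

*Proof.* For distinct $t,t'\in R\cap T$, some set of weight $k$ contains $t$ and not $t'$. Take a subset of $T$ if $k\ge1$, and a null atom of a vertex of $S$ if $k=0$. Exchanging $t$ and $t'$ shows that $\lambda$ has a constant value $c$ on $R\cap T$. For $y\in R\setminus T$, add a null atom of $y$ to $k$ unit atoms. This gives $\lambda_y=cb_y$. ∎

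Let $F$ be the face defined by (3). A *root* is a $K$-partition $\pi$ with $x^\pi\in F$.

**Lemma 3.4.**

(a) *The roots with no deficient representative are the balanced $K$-partitions.*

(b) *In a root, a cluster is short if and only if its representative $v$ is deficient. It then has weight $q-d_v$, and consists of $v$, $T_{>v}$ and possibly vertices of $U$.*

(c) *A $K$-partition with exactly one short cluster, of the form in (b), is a root if and only if its other clusters are balanced.*

(d) *If $r=0$ and a root has several short clusters, their representatives satisfy $d_v\le K-2$.*

(e) *Suppose $r\le K-2$ and $d_v\le1$ for all $v$. A $K$-partition is a root if and only if each cluster has weight $q$ or $q+1$, or has the form in (b).*

(f) *If $\nu(V)\ge K$, each $v\in N$ is the only deficient representative of some root $\pi_v$.*

*Proof.* Statement (a) follows from (2). Statements (b) and (c) are the equality cases of the last and the first inequality of (4). For (d), note that $H(\delta+\delta')>H(\delta)+H(\delta')$ when $\delta\ge K-1$ and $\delta'\ge1$. The middle inequality of (4) would then be strict. In (e) we have $\mu(1)=1$, which is the contribution to (2) of a cluster of the form in (b).

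For (f), let $C=T_{>v}+v$. Its complement has weight $q(K-1)+r+d_v$. We have $\nu(V\setminus C)\ge K-1$: this is clear if $q\ge1$, and $\nu(C)=1-d_v\le0$ if $q=0$. Now apply Lemma 3.2(b) and statement (c). ∎

When $\nu(V)\ge K$, statement (f) shows that $\mu(d_v)$ is the largest coefficient $x_v$ can receive even if it is lifted alone. Inequality (3) is then the unique maximal strengthening of $\Phi\ge0$ by nonnegative multiples of the variables $x_v$, $v\in N$.

The weight of the cluster containing a vertex $y$ is the affine function $\beta_y(x)=b_y+\sum_{v\ne y}b_vx_{y,v}$.

**Lemma 3.5.** *The face $F$ (respectively $F_0$) is not a facet in either of the following situations.*

(a) *Some form is constant on the face and, among the edges other than $12$, has a nonzero coefficient on one edge and a zero coefficient on an edge inside $S\cup T$.*

(b) *$|S\cup T|\ge4$, and some $\beta_y$ agrees on the face with an affine function of the representative variables.*

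*Proof.* Both $\Phi$ and $\Psi$ have nonzero coefficients on all edges inside $S\cup T$. So the form in (a) is not a multiple of their linear part plus a trivial form. In (b), take three vertices of $S\cup T$ other than $y$. The edges joining them to $y$ have nonzero coefficients and the edges among them have zero coefficients, so (a) applies. ∎

## 4. Hypermetric facets

**Theorem 4.1.** *Let $3\le K\le n-2$, and suppose that:*

(A) *$r\ge1$;*

(B) *$W\le n-K-2$;*

(C) *either $q+|S|\ge2$, or $q+W=1$ and $U\cap\{1,2,3\}\ne\emptyset$.*

*Then inequality (3) defines a facet of $P_{n,K}$. Moreover, $\dim F_0=\dim P_{n,K}-1-|N|$.*

**Remark.** Condition (B) reads $\nu(V)\ge K+2$. It follows from (A) when $q\ge1$. Indeed $\nu(V)=qK+r+|V\setminus T|\ge K+1$, and equality would force $n=K+1$.

**Remark.** Take weights in $\{-1,0,1\}$ and $N=\emptyset$. For $q=0$ the theorem gives the facets of [1, Theorem 6.4]. For $q=1$ and $S=\emptyset$ it gives those of [1, Theorem 7.1]. The case $|T|=2$, $S=N=\{s\}$ gives the strengthened triangle facets of [1] for $K\le n-3$.

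The proof rests on a description of the affine hull of $F_0$.

**Lemma 4.2.** *Under (A)–(C), we have $N\cap\{1,2,3\}=\emptyset$. Moreover, every form $\alpha$ that is constant on the balanced $K$-partitions is a combination of a trivial form, the linear part of $\Phi$, and the variables $x_v$ with $v\in N$.*

*Proof.* For $v\le3$ we have
$$b_v+|T_{>v}|=b(V)-|T_{<v}|-b(S-v),\qquad |T_{<v}|\le2.\tag{5}$$
If $q\ge1$, this quantity is at least $3q-2\ge q$. If $q=0$, only vertices of $S$ can be deficient. For $v\in S$, condition (C) gives $S-v\ne\emptyset$ or $|T_{<v}|\le1$, so the quantity is at least $r-1\ge0$. This proves the first claim.

By Lemma 2.3 we may now assume that $1\in U$ if $q+|S|=1$. We may also subtract from $\alpha$ trivial forms and multiples of the linear part of $\Phi$.

***Case 1: $q\ge1$.*** We first show that, for each set $X$ of weight $1$,
$$\Delta(X,A)\text{ is the same for all }A\subseteq V\setminus X\text{ of weight }q.\tag{6}$$
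Let $A,A'$ be two disjoint such sets. The remaining vertices have weight $q(K-2)+r-1$. By Lemma 3.2 they split into $K-2$ clusters of weight $q$ or $q+1$. Lemma 2.2 gives $\Delta(X,A)=\Delta(X,A')$.

Since $b(V\setminus X)\ge3q$, every such $A$ is disjoint from some $q$-subset of $T\setminus X$. Two $q$-subsets of $T\setminus X$ that differ by one exchange are both disjoint from a third, because $|T\setminus X|\ge2q+1$. This proves (6).

*Edges avoiding vertex 1.* Let $t\in T-1$, and apply (6) to $X=\{t\}$ and the sets $A$ containing $1$. For these sets $\Delta(X,A)=\alpha(t,A)-\alpha_t$. Lemma 3.3 applies with $R=V\setminus\{1,t\}$ and $k=q-b_1$: if $k=0$, then $q=1$ and $1\in T$, so $\emptyset\ne S\subseteq R$. Hence $\alpha_{t,v}=c_tb_v$ for all $v\ne1,t$.

The constants $c_t$ are equal, since $c_t=\alpha_{t,t'}=c_{t'}$. We subtract a multiple of $\Phi$ to make them zero.

Let $y,z\notin T+1$ be distinct. Partition $V$ into atoms, with $\{1\}$ a unit atom if $1\in T$. Let $Z$ be the atom of $z$. From the other atoms, form disjoint sets $X\ni y$ of weight $1$ and $A\ni1$ of weight $q$. Comparing $A$ and $A\cup Z$ in (6) gives $0=\alpha(X,Z)=\alpha_{y,z}$. So all edges avoiding $1$ have coefficient zero.

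*Edges at vertex 1.* Let $v\ge3$. By Lemma 3.2(a) there are disjoint sets $X\ni v$, $A\ni1$ and $A'\ni2$ of weights $1,q,q$, with $X-v\subseteq T$. Then (6) gives $\alpha(1,X)=0$. This yields $\alpha_{1,v}=0$, first for $v\in T$, where $X=\{v\}$, and then for every $v\ge3$. After subtracting a multiple of $x_2+x_{1,2}$, all edge coefficients are zero.

*Representatives.* Let $v\ge3$ with $v\notin N$. Let $A$ consist of $v$ and $q-b_v$ vertices of $T_{>v}$. Its complement contains disjoint sets $X\ni2$ of weight $1$ and $A'\ni1$ of weight $q$. Then (6) reads $\alpha_v=\alpha_2$. Thus $\alpha$ is a combination of $x_1$, $\sum_vx_v$ and the variables $x_v$, $v\in N$.

***Case 2: $q=0$.*** Here $S\neq\emptyset$ and $|V\setminus T|=\nu(V)-r\ge3$. Take three or four disjoint atoms, exactly one of them unit. Group them into three nonempty sets $L,A,A'$ with $b(L)=0$. The remaining vertices have weight $r-1\le K-2$ and $\nu\ge K-2$. They therefore split into $K-2$ clusters of weight $0$ or $1$, and Lemma 2.2 gives
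$$\Delta(L,A)=\Delta(L,A').\tag{7}$$

*The value of $\Delta$ on atoms.* Let $L$ be a null atom and $t,t'\in T\setminus L$. There are two vertices $y,z\notin T\cup L$. Either one of them is in $U$, or $|T\setminus L|\ge1-b_y-b_z\ge2-b_y$. In both cases some null atom $L'$ avoids $L$, $t$ and $t'$. By (7), $\Delta(L,t)=\Delta(L,L')=\Delta(L,t')$. Call this value $c(L)$.

For disjoint null atoms, (7) gives $c(L)=\Delta(L,L')=c(L')$. If two null atoms of the same vertex differ by one exchange, their union has weight $1$. By Lemma 3.2(a), a third null atom avoids both. So $c(L)$ does not depend on $L$.

We make this constant zero by adding a multiple of $\sum_vx_v$. We then make $\alpha_1=\alpha_2=0$ using $x_1$ and $x_2+x_{1,2}$, which do not affect $\Delta$. For any disjoint atoms $A,B$, not both unit, we now have
$$\alpha(A,B)=\alpha_{\max(\min A,\,\min B)}.\tag{8}$$

*Representatives.* Let $L,A,B$ be disjoint atoms, with $L$ null and at most one of $A,B$ unit. Add a fourth atom $A'$ so that exactly one of the four is unit. By (7), $\Delta(L,A\cup B)=\Delta(L,A')=0$. Expanding $\alpha(L,A\cup B)$ with (8) gives
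$$\alpha_{\max(\min L,\,\min A,\,\min B)}=0.\tag{9}$$

Let $v\ge3$ with $v\notin N$. We construct three such atoms with minima $1,2,v$. Put $Y=\{1,2,v\}$ and $k=|Y\cap T|$. If $k\ge1$, prescribe the highest vertex of $Y\cap T$ as a unit atom. If $v\notin T$, prescribe a null atom of $v$ with minimum $v$; it exists because $v\notin N$. Extend the prescribed atoms to a partition of $V$ into atoms. For $k\le1$ this suffices.

Suppose $k\ge2$. Then $|S\setminus Y|\ge k-1$. For $|S|\ge2$ this follows from $|S\cap Y|\le3-k$, and for $|S|=1$ it follows from $1\in U$. Permute the vertices of $T$ outside the prescribed atoms, so that the other $k-1$ vertices of $Y\cap T$ lie in the atoms of distinct vertices of $S\setminus Y$. The atoms containing $1,2,v$ are then as required.

By (9), $\alpha_v=0$ for all $v\notin N$.

*Edges.* The minimum of an atom is never deficient, so both sides of (8) vanish. Fix $s\in S$, and let $t,t',t''\in T$ be distinct. If $W=1$, then $\alpha_{t,t'}=-\alpha_{t,s}=\alpha_{t,t''}$. If $|S|\ge2$, some null atom of $s$ contains $t'$ and avoids $t$ and $t''$. Exchanging $t'$ and $t''$ in it again gives $\alpha_{t,t'}=\alpha_{t,t''}$.

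So $\alpha$ is constant on the edges inside $T$. Subtract a multiple of $\Phi$ to make this constant zero. The relations $\alpha(A,B)=0$ are preserved, since $b(A)b(B)=0$. A unit atom and a null atom now give $\alpha_{t,y}=0$ for $t\in T$, $y\notin T$. Two null atoms give $\alpha_{y,z}=0$ for $y,z\notin T$. Only the coefficients $\alpha_v$ with $v\in N$ remain. ∎

*Proof of Theorem 4.1.* The face $F_0$ is nonempty by Lemma 3.2. We have $|S\cup T|\ge3$ and $N\subseteq\{4,\dots,n\}$. Hence the linear part of $\Phi$ and the variables $x_v$, $v\in N$, are independent modulo trivial forms. They are all constant on $F_0$, so Lemma 4.2 gives its dimension.

Let $\alpha^Tx=\alpha_0$ hold on $F$. Since $F_0\subseteq F$, Lemma 4.2 gives
$$\alpha^Tx-\alpha_0=c\,\Phi(x)-\sum_{v\in N}\eta_vx_v\quad\text{on }P_{n,K}.$$
Evaluating at the root $\pi_v$ of Lemma 3.4(f) gives $\eta_v=c\,\mu(d_v)$. The right-hand side is therefore $c\,\Psi(x)$, and $F$ is a facet. ∎

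We also obtain a weighted version of the characterization in [1].

**Corollary 4.3.** *Let $q+|S|\ge2$. The inequality $\Phi\ge0$ is facet-defining if and only if (A) and (B) hold and $N=\emptyset$.*

*Proof.* By Theorem 4.1, it remains to show that (A) and (B) are necessary. If $r=0$, then $\beta_y=q$ on $F_0$, and Lemma 3.5(b) applies.

If (A) holds and (B) fails, then $q=0$, $|T|\ge3$ and $\nu(V)\le K+1$. Each cluster $C$ of a balanced $K$-partition has $b(C)\in\{0,1\}$ and $\nu(C)\in\{1,2\}$. With $j=|C\setminus T|$, this implies $\nu(C)-1=\binom j2+j\,b(C)$. Summing over the clusters gives
$$x(V\setminus T)+\sum_{y\notin T}\beta_y(x)=\nu(V)-K\quad\text{on }F_0.$$
The edges between $S$ and $T$ have coefficient $1$, and those inside $T$ have coefficient $0$. Lemma 3.5(a) applies. ∎

## 5. Lifted 2-partition and general clique inequalities

In this section all vertices of $S$ have weight $-1$. Thus $|T|-|S|=qK+r$, and (3) becomes
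$$x(S,T)-x(S)-x(T)+\sum_{v\in N}\mu(d_v)x_v\ \le\ |S|-K\binom q2-qr.\tag{10}$$
Roots with deficient representatives can violate equations that hold on $F_0$. For this reason, (10) can define a facet even when one of (A)–(C) fails.

**Theorem 5.1.** *Let $4\le K\le n-5$. Let $S$ and $T$ be disjoint subsets of $V$ with $|T|\ge\max(|S|,3)$, where $S$ may be empty. Inequality (10) is facet-defining if and only if the following conditions hold:*

(i) *either (C) holds, or $S=\emptyset$, $|T|=2K-1$ and $n\in U$;*

(ii) *if $q=0$, then $|S\setminus N|\le n-K-2$, with strict inequality when $|N|\ge2$;*

(iii) *if $r=0$, then $|N|\ge2$, and there is a vertex $v>\max T$ such that $K-1$ does not divide $d_v$.*

The next lemma reduces the sufficiency proof to a smaller instance. Let $I\subseteq N$ consist of vertices above $\max T$. Put $V'=V\setminus I$ and $K'=K-|I|$. We denote by $q',r',S',N'$ the data of the restriction of $b$ to $V'$, with $K'$ clusters and the inherited order.

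**Lemma 5.2.** *Suppose that $K'\ge3$ and that the restricted instance satisfies (A)–(C). Suppose also that every balanced $K'$-partition of $V'$, together with the singletons of $I$, is a root. Let $\alpha$ be constant on $F$. After subtracting a trivial form and a multiple of the linear part of $\Psi$, we have*
$$\alpha_{y,z}=0\quad(y,z\in V'),\qquad \alpha_y=0\quad(y\in V'\setminus N').\tag{11}$$

*Proof.* The restriction of $\alpha$ is constant on the balanced $K'$-partitions of $V'$, so Lemma 4.2 applies to it. Since $\{1,2,3\}\subseteq V'$, the trivial forms on $V'$ are restrictions of trivial forms on $V$. Since $q'\ge q$, we have $N\setminus I\subseteq N'$. We may therefore subtract a multiple of $\Psi$ in place of $\Phi$. ∎

*Proof of Theorem 5.1.* Put $m=n-K\ge5$. We begin with the necessity of each condition.

**(i)** Suppose that (i) fails. If $q=0$ and $S=\emptyset$, then $\Psi=x(T)$. Every edge variable inside $T$ vanishes on $F$, and Lemma 3.5(a) applies.

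Otherwise $q+|S|=1$, $\{1,2,3\}\subseteq S\cup T$ and $|S\cup T|\ge4$. The function $\theta=x_3+x_{1,3}+x_{2,3}-1$ equals $1$ when $1,2,3$ share a cluster, and $0$ otherwise. There are three possibilities.

- *$S=\emptyset$ and $q=1$.* Then $r\le K-2$ or $N=\emptyset$. By Lemma 3.4(a) and (e), each cluster of a root has at most two vertices of $T$. So $\theta=0$ on $F$.
- *$S=\{s\}$, $q=0$ and $s\le3$.* Then $N=\emptyset$, and in a root two vertices of $T$ can be together only in the cluster of $s$. So $\theta=x_{t,t'}$ on $F$, where $\{s,t,t'\}=\{1,2,3\}$.
- *$S=\{s\}$, $q=0$ and $s\ge4$.* In a balanced root, no cluster contains three vertices of $T$. In any other root, Lemma 3.4(b) and (c) show that the $r+1\le K$ vertices of $T$ are spread evenly over $K-1$ clusters. So $\theta=0$ on $F$.

In each case Lemma 3.5(a) applies.

**(ii)** Suppose that (ii) fails. Then $q=0$, $N\subseteq S$ and $|S|\ge m-1\ge4$. If $N=\emptyset$, Corollary 4.3 applies.

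Otherwise, for a cluster $C$ of a root, let $e(C)=|C\setminus(S\setminus N)|-1$. By Lemma 3.4(b), $e(C)\ge0$, and these numbers sum to $m-|S\setminus N|$. A cluster containing two vertices $s,s'\in S$ is not short, so it contains two vertices of $T$. It therefore satisfies $e(C)\ge1+|\{s,s'\}\cap N|$.

If $|N|=1$, the sum is at most $1$, so $x_{s,s'}=0$ on $F$ for $s\in N$ and $s'\in S\setminus N$. If $|N|\ge2$, the sum is at most $2$, so $x_{s,s'}=0$ on $F$ for $s,s'\in N$. Lemma 3.5(a) applies.

**(iii)** Let $r=0$, so that $|S\cup T|\ge4$. If $N=\{v\}$, then $\beta_v=q-d_vx_v$ on $F$, and Lemma 3.5(b) applies.

Now let $z=\max T$, and suppose that $K-1$ divides $d_v$ for every $v>z$. This includes the case $N=\emptyset$. If a root had two short clusters, Lemma 3.4(d) would force both representatives to be at most $z$. By Lemma 3.4(b), both clusters would then contain $z$. So a root has at most one short cluster, and Lemma 3.4(a)–(c) give
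$$\beta_z=q-\sum_{v\le z}d_vx_v+\sum_{v>z}\frac{d_v}{K-1}\,x_v\quad\text{on }F.$$
Lemma 3.5(b) applies again.

We turn to sufficiency. Assume (i)–(iii), and let $\alpha^Tx=\alpha_0$ hold on $F$. Theorem 4.1 covers everything except the two cases below. In each case we obtain (11) and deduce that $\alpha=0$.

***Case 1: $q=0$, and $r=0$ or $m\le|S|+1$.*** Here $N=\{s\in S:s>\max T\}$, and $d_s=1$ for $s\in N$. Let $i=\max(1,|S|+2-m)$. Conditions (ii) and (iii) give $i\le|N|$, with $i<|N|$ when $|N|\ge2$. Choose $I\subseteq N$ of size $i$. Then $b(V')=r+i$.

- If $m\ge|S|+2$, then $r=0$, $i=1$, $K'=K-1\ge3$ and $2\le|S'|\le m-2$.
- If $m\le|S|+1$, then $|S'|=m-2\ge3$ and
$$K'=|V'|-m=r+i+|S'|+|U|-2\ge r+i+1.$$
This gives $K'\ge3$ for $i\ge2$, while $K'=K-1\ge3$ for $i=1$.

In both situations $q'=0$, $r'=r+i\le K'-1$ and $N'=N\setminus I$, and the restricted instance satisfies (A)–(C). Also $r\le K-2$, so Lemma 3.4(e) describes the roots. Lemma 5.2 gives (11), and $\alpha_0=\sum_{w\in I}\alpha_w$.

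Let $J\subseteq N$ have size $i-1$ or $i$. Let $C\subseteq V\setminus J$ be nonempty, with
$$I\subseteq J\cup C,\qquad \nu(C)\le2,\qquad 0\le b(C)\le\min(1,r+|J|).$$
The set $V\setminus(J\cup C)$ has weight between $0$ and $K'-1$. Since $\nu$ vanishes on subsets of $S$, it has $\nu\ge\nu(V')-2\ge K'$. It therefore splits into $K-|J|-1\in\{K'-1,K'\}$ clusters of weight $0$ or $1$. These clusters, $C$ and the singletons of $J$ form a root. Hence
$$\alpha(C)+\sum_{w\in J}\alpha_w=\alpha_0,\tag{12}$$
where $\alpha(C)$ is the sum of the edge coefficients inside $C$.

Fix $s\in I$, and let $t,t'\in T$ be distinct. Take $J=I-s$ if $r+i\ge2$. Otherwise $r=0$ and $I=\{s\}$, and we take $J=\{w\}$ with $w\in N-s$. Comparing $C=\{s,t\}$ with $C=\{s,t,t'\}$ in (12) gives $\alpha_{s,t'}=0$.

The other coefficients follow from (12), one line after another.

| $J$ | $C$ | Range | Result |
|---|---|---|---|
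| $I-s$ | $\{s,t\}$ | $s\in I$ | $\alpha_s=0$, hence $\alpha_0=0$ |
| $I-s$ | $\{s,t,u\}$ | $s\in I,\ u\in U$ | $\alpha_{s,u}=0$ |
| $I-s$ | $\{s,s',t,t'\}$ | $s\in I,\ s'\in S\setminus I$ | $\alpha_{s,s'}=0$ |
| $I-s+w$ | $\{s,t\}$ | $s\in I,\ w\in N\setminus I$ | $\alpha_w=0$ |
| $I-s-s'+w$ | $\{s,s',t,t'\}$ | $s,s'\in I,\ w\in N\setminus I$ | $\alpha_{s,s'}=0$ |

The last line is needed only when $i\ge2$, and then $N\setminus I\ne\emptyset$. Thus $\alpha=0$.

***Case 2: $q\ge1$, and either (a) $r=0$, or (b) $S=\emptyset$, $|T|=2K-1$ and $n\in U$.*** By (5), none of $1,2,3$ is deficient. In (a), condition (C) holds, so by Lemma 2.3 we may assume $1\in U$ when $q+|S|=1$.

We take $I=\{v\}$, with $v$ chosen as follows. In (b), let $v=n$, so that $q'=2$ and $r'=1$. In (a), let $v$ be as in (iii), chosen in $U$ if possible. Then $b(V')=q(K-1)+d_v$, so $r'\ge1$.

In (a) we cannot have both $q=1$ and $S=\{v\}$. A second deficient vertex $u$ would then belong to $U$, lie above $\max T$ and have $d_u=1$, contrary to the choice of $v$. It follows that the restricted instance satisfies (C). In both (a) and (b) it satisfies (B), because $q'\ge1$ and $r'\geq1$.

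Lemmas 3.4(c) and 5.2 now give (11). In particular $\alpha_1=\alpha_2=0$, by the first claim of Lemma 4.2.

*A completion property.* Put $p=q$ in (a) and $p=2$ in (b). We claim that every set $A$ of weight $q$ or $p$ is a cluster of a balanced $K$-partition whose other representatives avoid $N'+v$.

Any balanced $(K-1)$-partition of $V\setminus A$ completes $A$ to a balanced $K$-partition. If $q'=q$, then $N'+v=N$, and the claim follows. This covers (a) with $q=1$, since then $d_v\le2<K-1$.

In the remaining cases, $b(V\setminus A)\ge q'+K-1$. In (a) with $q\ge2$, this holds because
$$q'\le q+\frac{q+1}{3}\le(q-1)(K-1).$$
In (b), it holds because $2K-3\ge K+1$. Place the $K-1$ lowest vertices of $T\setminus A$ in different clusters. Each of them has at least $q'$ vertices of $T$ above it, and any lower vertex has at least $q'+1$. So the representatives of these clusters avoid $N'+v$, which proves the claim.

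*Edges at $v$.* By the claim, $\alpha(v,A-v)=\alpha_0$ whenever $A$ has weight $p$ and contains $v$ and one of $1,2$. For the sets containing $1$, apply Lemma 3.3 with $R=V\setminus\{1,v\}$ and $k=p-b_1-b_v$. Its hypothesis holds: if $k=0$, we are in (a) with $q=1$, $1\in T$ and $v\in U$, so $\emptyset\ne S\subseteq R$.

We obtain $\alpha_{v,y}=cb_y$ for all $y\in R$. A set containing $2$ and not $1$ gives $\alpha_0=c(p-b_v)$. A set containing $1$ then gives $\alpha_{v,1}=cb_1$. The equation $\alpha^Tx=\alpha_0$ therefore reads
$$c\,(\beta_v(x)-p)+\sum_{y\in N'+v}\alpha_yx_y=0.\tag{13}$$

*The remaining coefficients.* In (b), apply the claim to a set of weight $1$ containing $1$ and $v$. This gives $c=0$. So in both (a) and (b), the first term of (13) vanishes on balanced $K$-partitions.

Each $y\in N'\setminus N$ is the minimum of a set of weight $q$. Applying the claim to this set gives $\alpha_y=0$. The sum in (13) thus runs over $N$ only.

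In (a), there is a vertex $w\in N-v$ such that $K-1$ does not divide $d_w$. If $q=1$, any vertex of $N-v$ will do. If $q\ge2$, take $w\in T$ with $|T_{>w}|=q-2$, for which $d_w=1$.

In the root $\pi_w$ constructed in Lemma 3.4(f), the $K-1$ clusters other than $T_{>w}+w$ take two different weights, and each contains a unit atom. Move the null atom of $v$ to a cluster of the other weight. By Lemma 3.4(c), the result is a root whose only deficient representative is still $w$. The value of $\beta_v$ has changed, so $c=0$.

Finally, in both (a) and (b), evaluating (13) at $\pi_y$ gives $\alpha_y=0$ for every $y\in N$. Thus $\alpha=0$. ∎

## Conclusion

Under (A)–(C), the equations $x_v=0$ for deficient vertices are the only reason why a hypermetric inequality can fail to define a facet of $P_{n,K}$. One explicit lifting removes all of them. For unit weights, lifting also produces facets outside these hypotheses, and Theorem 5.1 lists them.

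That classification leaves out $K=3$, $K\ge n-4$ and $|T|\le2$, where we have only the sufficient conditions of Theorem 4.1. We have not studied the separation of the lifted inequalities or measured their computational effect. Since the coefficients are explicit, any 2-partition or general clique inequality $\Phi\ge0$ found by a separation routine can be replaced directly by (3).
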